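# Capacity Scaling Algorithm for Counting and Sampling M-convex Submodular Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition function of an M-convex submodular flow problem is the sum of $e^{-\mathrm{cost}}$ over all feasible integer flows. We give a fully polynomial randomized approximation scheme for this sum, and an approximate sampler for the corresponding distribution, with capacities and costs written in binary. The boundary cost may be any rational-valued M-convex function with a bounded domain, given by an evaluation oracle, a point of the domain and a common denominator. The algorithm scales the problem down to instances whose capacities are polynomial in the size of the graph and the inverse accuracy, and then applies a recent theorem of Chen and Liu. M-convex functions are not scalable in general. As a substitute, we prove that a positive Lorentzian function with bounded ratios of neighboring values stays Lorentzian under scaling, after a small perturbation, provided that it varies slowly in the scaled directions.

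**Key words.** discrete convex function; submodular flow; scaling; Lorentzian polynomial; approximate counting

## 1 Introduction

In the M-convex submodular flow problem of Murota [13], an integer flow pays a cost on each arc and a nonseparable M-convex cost on its boundary. Minimum cost flows, polymatroid intersection, valuated matroid intersection and the allocation of substitutable indivisible goods all fit this model [14].

Large capacities are usually handled by scaling, and scaling destroys M-convexity. Moriguchi and Murota [12] therefore designed their capacity scaling algorithm for *scalable* functions, those $f$ for which every $f(\alpha x)$ is M-convex. The algorithms of Iwata and Shigeno [8] and of Iwata, Moriguchi and Murota [7] find an optimal flow in polynomial time without this hypothesis. They do not need a coarse copy of $f$, since only a minimizer is sought.

A harder task is to sum $e^{-\mathrm{cost}}$ over all flows, or to draw a flow with probability proportional to this weight. The permanent, approximated by Jerrum, Sinclair and Vigoda [9], is a special case. Cryan, Dyer and Randall [4] counted integer flows approximately when the capacities are sufficiently large. Chen and Liu [3] recently gave a fully polynomial randomized approximation scheme (FPRAS) for the coefficients of a product of two multiaffine log-concave polynomials. This handles M-convex costs once every coordinate is split into unit copies, so it yields a pseudo-polynomial algorithm for our problem. For binary capacities, preprints of OpenAI give an FPRAS for cell-bounded contingency tables [16] and for common integer bases of two polymatroids [17]. These count each vector once, which corresponds to costs in $\{0,+\infty\}$.

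The aim of this paper is to treat binary capacities and general M-convex costs together. We obtain an FPRAS and an approximate sampler for every M-convex submodular flow problem with bounded domain and rational costs (Theorem 2.5). After deterministic preprocessing, the number of arithmetic operations and optimization calls made by the FPRAS does not depend on the capacities or the costs. The polynomial bounds have high degree, and we make no attempt to optimize them.

Our algorithm does construct a coarse copy of the problem, and so it meets the scalability obstacle of [12]. We pass from $f$ to $e^{-f}$, which belongs to the larger class of Lorentzian functions arising from the work of Brändén and Huh [2]. In that class a slowly varying function can be scaled after a slight smoothing (Theorem 4.1). The exchange property then lets us bring an arbitrary instance into a form where this theorem applies, with a separate scaling factor for each edge of a forest.

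Two further ingredients have predecessors. We relax flow conservation along auxiliary edges, as the optimization algorithms of [5, 6] do. We also tune a potential by convex minimization so that a softened constraint is seldom violated, an idea used by Chen and Liu [3].

Section 2 states the problem and the main theorem. Section 3 recalls the pseudo-polynomial algorithm, Section 4 proves the scaling theorem, and Section 5 presents the capacity scaling algorithm.

## 2 M-convex Submodular Flow and Its Partition Function

### 2.1 M-convex Function

Let $U$ be a set of $N\ge2$ elements. We write $\chi_u$ for a unit vector, $x(X)=\sum_{u\in X}x(u)$, and
$$H=\{x\in\mathbf Z^U\mid x(U)=0\}.$$
For $u\ne v$ we call $r_{uv}=\chi_v-\chi_u$ an *exchange vector*. A function $\Phi:\mathbf Z^U\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain $\operatorname{dom}\Phi$ is *M-convex* if the following holds.

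**(M-EXC)** If $x,x'\in\operatorname{dom}\Phi$ and $x(u)>x'(u)$, then some $v$ with $x(v)<x'(v)$ satisfies
$$\Phi(x)+\Phi(x')\ge\Phi(x+r_{uv})+\Phi(x'-r_{uv}).$$

In particular, for distinct $u,v,t$,
$$\Phi(x+r_{uv})+\Phi(x+r_{vt})\ge\Phi(x)+\Phi(x+r_{ut}).\tag{2.1}$$

We use the following facts from [14, Chapters 6 and 8].

- M-convexity is preserved by translation, reflection $x\mapsto-x$, addition of linear functions, restriction to boxes, direct sums and infimal convolution, as long as the result is proper.
- A sum of univariate convex functions of $x(X)$, with $X$ ranging over a laminar family, is M-convex on $H$.
- An M-convex function extends to a convex function on $\mathbf R^U$.
- A sum $\Psi$ of two M-convex functions is integrally convex. Hence for $x,x'\in\operatorname{dom}\Psi$ there is a random integer vector $z$ with
$$\mathbb E z=\tfrac12(x+x'),\qquad \|2z-x-x'\|_\infty\le1,\qquad \mathbb E\Psi(z)\le\tfrac12\big(\Psi(x)+\Psi(x')\big).\tag{2.2}$$

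**Lemma 2.1.** *Let $\Phi\ge0$ be M-convex and let $\Phi(x),\Phi(x')\le T$. Then $x'-x$ is a sum of at most $N^2$ terms $kr$, where $k$ is a positive integer, $r$ is an exchange vector, and $\Phi(x+kr)\le N^2T$.*

*Proof.* Put $\Delta(d)=\Phi(x+d)-\Phi(x)$, and suppose that $\Delta(d)<\infty$ and $d(u)\neq0$. Restrict $\Phi$ to the box spanned by $x$ and $x+d$ and split the coordinates into unit copies. Up to sign, this gives a valuated matroid. By the multiple exchange theorem [15], the exchange inequality also holds when all copies of $u$ are exchanged at once against a suitable set. Thus $d=d'+d''$ with
$$\Delta(d)\ge\Delta(d')+\Delta(d''),$$
where $d'$ and $d''$ conform in sign to $d$, $d''(u)=0$, and $u$ is the only coordinate of $d'$ having the sign of $d(u)$.

Starting from $d=x'-x$, split off the negative coordinates one at a time. Then split off the positive coordinates of each piece. We obtain at most $N^2$ terms with $\sum\Delta(kr)\le\Phi(x')-\Phi(x)$. Hence $\sum\Phi(x+kr)\le N^2T$, and every summand is nonnegative. □

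The next lemma is the reason our parameters do not depend on the capacities.

**Lemma 2.2.** *Let $\Phi_1,\Phi_2\ge0$ be M-convex functions vanishing at $0$, and suppose that $Y(d)=\sum_xe^{-\Phi_1(x)-\Phi_2(d-x)}$ is finite for all $d$. Let $r$ be an exchange vector.*

1. *The terms of $Y(0)$ with $\Phi_1(x)+\Phi_2(-x)>T$ sum to at most $3^Ne^{-T/2}\,Y(0)$.*
2. *If $t\in\mathbf Z$ and $\Phi_1(x_0)+\Phi_2(2tr-x_0)\le T$ for some $x_0$, then $Y(tr)\ge3^{-N}e^{-T/2}\,Y(0)$.*
3. *$Y(r)\le3^N\,Y(0)$.*

*Proof.* Let $r=r_{uv}$ and $\Psi(x,j)=\Phi_1(x)+\Phi_2(jr-x)$. In the variables $(x,x',j,j')$ this is a sum of two M-convex functions. One is $\Phi_1(x)+\Phi_2(x')$ restricted to $j+j'=0$. The other is the indicator function of $x+x'+j\chi_u+j'\chi_v=0$. So (2.2) applies to $\Psi$.

Apply it to $(x,0)$ and $(x_0,2t)$. We get $z$ with $\|2z-x-x_0\|_\infty\le1$ and $2\Psi(z,t)\le\Psi(x,0)+\Psi(x_0,2t)$. Each $z$ arises from at most $3^N$ vectors $x$, so
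$$\sum_xe^{-\Psi(x,0)/2}\le3^Ne^{\Psi(x_0,2t)/2}\,Y(tr).$$
The left side is at least $Y(0)$, which gives (2). The case $t=0$, $x_0=0$ gives (1).

For (3), apply (2.2) to $(x,1)$ and $(0,0)$. The random point has $j=0$ with probability $1/2$, and $\Psi\ge0$. Hence some $z$ with $\|2z-x\|_\infty\le1$ has $\Psi(z,0)\le\Psi(x,1)$. Sum over $x$ as before. □

### 2.2 Lorentzian Function

We call $c:H\to\mathbf R_{\ge0}$ *Lorentzian* if its support is empty or an M-convex set and, for every integer vector $x$ with $x(U)=-2$, the matrix
$$\big(c(x+\chi_i+\chi_j)\big)_{i,j\in U}\tag{2.3}$$
has at most one positive eigenvalue. Infinite supports are allowed, as with the Laurent series of [11].

Suppose that the support is finite and bounded below by $a$. By [2, Theorem 2.25], the definition then says that $\sum_xc(x)\,t^{x-a}/(x-a)!$ is a Lorentzian polynomial. Indeed, for $x\not\ge a$ the matrix (2.3) vanishes outside one row and its column, and so imposes no condition.

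**Lemma 2.3** (see [2]).

1. *If $\Phi$ is M-convex with $\operatorname{dom}\Phi\subseteq H$, then $e^{-\Phi}$ is Lorentzian.*
2. *Lorentzian functions are closed under restriction to a box, multiplication by $e^{\langle p,x\rangle}$, finite pointwise limits, and convolution when the sums converge.*
3. *If $c$ is Lorentzian and $r$ is an exchange vector, then $(c(x+tr))_{t\in\mathbf Z}$ is log-concave without internal zeros.*

*Proof.* Imposing a bound on one coordinate either leaves (2.3) unchanged, sets a diagonal entry to zero, sets a row and its column to zero, or leaves a matrix supported on one row and its column. Each case preserves the eigenvalue condition, and the support remains M-convex or empty. So a function is Lorentzian exactly when all its restrictions to finite boxes are.

The assertions on limits, on convolution and on $e^{-\Phi}$ now follow, respectively, from the closedness of the set of Lorentzian polynomials, from [2, Corollary 3.8] and from [2, Theorem 3.14]. An exponential factor changes (2.3) by a diagonal congruence. Assertion (3) follows from the $2\times2$ principal minors and the M-convexity of the support. □

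The following lemma plays the role of the optimality criterion by potentials. It is proved in the Appendix.

**Lemma 2.4.** *Let $Y$ be Lorentzian, with $Y(0)>0$ and $Y(r)\le3^NY(0)$ for all exchange vectors $r$. Then some $p\in\mathbf R^U$ with $\|p\|_\infty\le2N^2$ satisfies*
$$Y(d)\,e^{\langle p,d\rangle}\le(2N)^{\|d\|_1}\,Y(0)\qquad(d\in H).$$

### 2.3 Counting Problem

Let $(V,A)$ be a directed graph with integer capacity bounds $\underline c\le\overline c$. Let $\gamma_a$ be a univariate convex cost for each arc $a$, and let $f$ be an M-convex function on $\mathbf Z^V$. The boundary $\partial\xi(v)$ of a flow $\xi$ is its net outflow at $v$. A flow $\xi\in\mathbf Z^A$ is *feasible* if $\underline c\le\xi\le\overline c$ and $\partial\xi\in\operatorname{dom}f$. Put
$$\Gamma(\xi)=\sum_{a\in A}\gamma_a(\xi(a))+f(\partial\xi),\qquad \mathcal Z=\sum_{\xi\text{ feasible}}e^{-\Gamma(\xi)}.$$
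Any positive rational inverse temperature can be absorbed in the costs.

We assume that the costs are rational and given by evaluation oracles. The input also contains a point of $\operatorname{dom}f$, a common denominator of the costs, and two bounds $C,K\ge2$. Here $C$ bounds the absolute values of the capacities and of the coordinates in $\operatorname{dom}f$, and $K$ bounds the denominator and the absolute values of the finite costs. Time is measured in arithmetic operations and oracle calls.

Under such assumptions a sum of two M-convex functions can be minimized in polynomial time, together with an optimal potential [7, 8]. We refer to this as an *optimization call*.

**Theorem 2.5.** *Under the above assumptions, for $0<\varepsilon<1$, there are randomized algorithms running in time polynomial in $|V|+|A|$, $\log C$, $\log K$ and $1/\varepsilon$ that detect infeasibility or else do the following.*

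1. *Compute the minimum cost $\Gamma^*$ and a rational $\hat Z$ such that $|e^{-\Gamma^*}\hat Z-\mathcal Z|\le\varepsilon\mathcal Z$ with probability at least $3/4$.*
2. *Output a feasible flow whose distribution is within total variation distance $\varepsilon$ of $e^{-\Gamma}/\mathcal Z$.*

*In (1), the number of steps after a deterministic preprocessing is polynomial in $|V|+|A|$ and $1/\varepsilon$ alone. A step is an arithmetic operation (including rounding), a uniform draw from an integer interval, or an optimization call.*

We prove the theorem for sums of the form
$$Z=\sum_{x:\ \pi x=b}e^{-F(x)}.\tag{2.4}$$
Here $F$ is an M-convex function on $\mathbf Z^U$ with bounded domain, and $\pi x$ is the vector of the sums of $x$ over the classes of a partition of $U$.

To express $\mathcal Z$ in this form, let $U$ consist of $V$ and two elements $a^+,a^-$ for each arc $a$. Put $a^+$ in the class of the tail of $a$, and $a^-$ in the class of its head. Let $b=0$ and
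$$F(x)=f(-x|_V)+\sum_a\gamma_a(x(a^+)),$$
restricted to $\underline c(a)\le x(a^+)=-x(a^-)\le\overline c(a)$.

The form (2.4) also covers $\sum_xe^{-f_1(x)-f_2(x)}$ for two M-convex functions with bounded domains, through $F(x,x')=f_1(x)+f_2(-x')$. With one class for each good and one for a dummy good, it covers allocations of given supplies among buyers with M$^\natural$-concave valuations.

An optimization call gives an optimal $x^*$ and a potential $p_0$, constant on each class, such that $x^*$ minimizes $F-\langle p_0,\cdot\rangle$. Replace $F(x)$ by $F(x^*+x)-F(x^*)-\langle p_0,x\rangle$. This multiplies $Z$ by the known factor $e^{F(x^*)}$, so we may assume
$$b=0,\qquad F\ge0,\qquad F(0)=0.\tag{2.5}$$

From now on $\varepsilon\le1/100$ and $1/\varepsilon$ is an integer. A quantity is *moderate* if it is bounded by a fixed polynomial in $N$ and $1/\varepsilon$. Constants in $O(\varepsilon)$ are absolute.

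## 3 A Pseudo-polynomial Algorithm

The following theorem is our algorithm for small capacities.

**Theorem 3.1** ([3, Theorem 1.6]). *Let $\mu_1,\mu_2$ be nonnegative functions on the subsets of an $n$-element set $E$, given by evaluation oracles. Suppose that their generating polynomials are log-concave on the positive orthant. Suppose also that we are given a member of each support and a bound $\mathcal R$ on the ratio of any two positive values of either function. Then $\sum_{X\subseteq E}\mu_1(X)\mu_2(E\setminus X)$ can be estimated within relative error $\tau$, with probability at least $3/4$, in time polynomial in $n$, $\log\mathcal R$ and $1/\tau$.*

Put $H_L=\{x\in H\mid\|x\|_\infty\le L\}$. We pass to integer vectors by polarization, as in [3].

**Lemma 3.2.** *Let $c_1,c_2$ be Lorentzian functions with support $H_L$, given by oracles, with ratios of positive values at most $\mathcal R$. Then $\sum_xc_1(x)c_2(-x)$ can be estimated within relative error $\tau$, with probability at least $1-\tau$, in time polynomial in $N$, $L$, $\log\mathcal R$ and $1/\tau$.*

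*Proof.* Let $E$ consist of $2L$ copies of each $u\in U$. If $X$ contains $L+x(u)$ copies of each $u$, put
$$\mu_i(X)=c_i(x)\prod_u(L-x(u))!,$$
with $c_i=0$ outside $H_L$. Up to a constant, the generating polynomial of $\mu_i$ is the polarization of the Lorentzian polynomial of $c_i$. It is therefore log-concave [2, Proposition 3.1 and Theorem 2.30]. Moreover,
$$\sum_X\mu_1(X)\mu_2(E\setminus X)=((2L)!)^N\sum_xc_1(x)c_2(-x).$$
Apply Theorem 3.1 and take the median of independent runs. □

## 4 A Scaling Theorem

Fix a rooted spanning forest on $U$ with root set $R$. Let $X_v$ consist of $v$ and its descendants. For $v\notin R$ let $v^*$ be its parent and $r_v=\chi_v-\chi_{v^*}$. For $v\in R$ put $v^*=v$ and $r_v=\chi_v$. The vectors $r_v$ form a basis of $\mathbf Z^U$, and
$$x=\sum_{v\in U}y_v(x)\,r_v,\qquad y_v(x)=x(X_v).$$

Let $M\ge1$ and $0<\eta\le1$, and put
$$m=81NM^2,\qquad\delta=\eta/m^4.$$
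Let $\sigma_v$ be integers with $\sigma_v=1$ for $v\in R$ and $\sigma_v\ge2m$ for $v\notin R$. We define scaling factors $\alpha_v$ and a scaling map $S$ by
$$\alpha_v=1+\lfloor\delta\sigma_v\rfloor,\qquad m_v=\sigma_v/\alpha_v,\qquad Sx=\sum_v\alpha_v\,y_v(x)\,r_v.$$
Then $\alpha_v=m_v=1$ for $v\in R$, and $m\le m_v\le1/\delta$ for $v\notin R$. If the forest is one tree and all its edges have the same factor $\alpha$, then $Sx=\alpha x$ on $H$, which is the scaling of [12].

Let $\Xi=\sum_{v\notin R}(\zeta_{v1}+\zeta_{v2}+\zeta_{v3})r_v$, where the $\zeta_{vi}$ are independent and uniform on $\{0,\dots,\sigma_v-1\}$. Put $\eta_v=\eta/m_v^2$ for $v\notin R$ and $\eta_v=\eta/m^2$ for $v\in R$. For a function $c$ on $H$ define
$$\tilde c(x)=\mathbb E\,c(x+\Xi),\qquad q(x)=\sum_v\eta_v\,y_v(x)^2,\qquad\hat c(x)=\tilde c(Sx)\,e^{-q(x)}.\tag{4.1}$$

**Theorem 4.1.** *Let $c:H\to\mathbf R_{>0}$ be Lorentzian. Suppose that, for all $x\in H$,*
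$$c(x+r)\le Mc(x)\quad\text{for every exchange vector }r,\tag{4.2}$$
$$|\ln c(x+r_v)-\ln c(x)|\le\frac{\varepsilon}{N\sigma_v}\quad\text{for every }v\notin R.\tag{4.3}$$
*Then $|\ln\tilde c-\ln c|\le3\varepsilon$, and every function $c'$ on $H$ with $|c'/\hat c-1|\le\delta^3/2$ is Lorentzian.*

*Proof.* The first assertion follows from (4.3) alone. The function $\tilde c$ is Lorentzian by Lemma 2.3, because a segment parallel to $r_v$ $(v\notin R)$ is an M-convex set. Since $c'$ is positive on $H$, only the eigenvalue condition has to be checked.

Fix $\hat x$ with $\hat x(U)=-2$ and put $x=S\hat x$, so that $x(U)=-2$. Normalize $c$ so that $\min_{i,j}c(x+\chi_i+\chi_j)=1$. By (4.2) the maximum is at most $M^2$. Put $B=9M^2$, so that $m=9BN$, and define bilinear forms by
$$Q_{ij}=\tilde c(x+\chi_i+\chi_j),\qquad\hat Q_{ij}=\tilde c(x+S\chi_i+S\chi_j).$$
The form $Q$ has at most one positive eigenvalue. We show that $\hat Q$ is close to $Q$ in suitable bases, and that the factor $e^{-q}$ absorbs the difference.

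*Effect of scaling.* For $v\notin R$ let $\mathsf T_v$ be the shift of the argument by $r_v$, and put $\nabla_v=\sigma_v(\mathsf T_v-1)$. For $v\in R$ let $\nabla_v$ be the identity. For $v\notin R$, composing $\nabla_v$ with the average over one $\zeta_{vi}$ gives $\mathsf T_v^{\sigma_v}-1$.

Hence a product of at most three operators $\nabla$ turns $\tilde c$ into a signed sum of at most eight averages of shifts of $c$. These shifts are at most $3\sigma_v$ in each direction $r_v$. By (4.3), the result has absolute value at most $8e^{4\varepsilon}M^2\le B$ at every point
$$x+\chi_i+\chi_j+\sum_{t\notin R}k_tr_t\qquad(0\le k_t\le\sigma_t).\tag{4.4}$$

Consider the bases $b_v=\sigma_vr_v$ and $\hat b_v=m_vr_v$ of $\mathbf R^U$. We have
$$Q(b_u,b_v)=\nabla_u\nabla_v\tilde c\,(x+\chi_{u^*}+\chi_{v^*}).$$
To compute $\hat Q$, note that $S\chi_i=\chi_i+\sum_{t:\,i\in X_t}(\alpha_t-1)r_t$. For $v\notin R$ we also have $S\chi_v=S\chi_{v^*}+\alpha_vr_v$ and
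$$m_v(\mathsf T_v^{\alpha_v}-1)=\nabla_v\cdot\frac1{\alpha_v}\sum_{k=0}^{\alpha_v-1}\mathsf T_v^k.$$
So $\hat Q(\hat b_u,\hat b_v)$ is an average of values of $\nabla_u\nabla_v\tilde c$ at points (4.4) with $i=u^*$, $j=v^*$ and $k_t\le2(\alpha_t-1)\le2\delta\sigma_t$. One step in direction $r_t$ changes such a value by at most $B/\sigma_t$. Therefore
$$|\hat Q(\hat b_u,\hat b_v)-Q(b_u,b_v)|\le2N\delta B.$$
The same representation, together with (4.3), gives
$$|\hat Q(\hat b_u,\hat b_v)|\le B,\qquad|\hat Q(\chi_i,\hat b_v)|\le B,\qquad\tfrac12\le\hat Q_{ij}\le B.\tag{4.5}$$
For $z\in\mathbf R^U$ put $a=\sum z_v\hat b_v$ and $a^\circ=\sum z_vb_v$. With $\|\cdot\|$ the Euclidean norm,
$$\hat Q(a,a)\le Q(a^\circ,a^\circ)+2N^2\delta B\|z\|^2\le Q(a^\circ,a^\circ)+\frac{\eta}{16m^2}\|z\|^2.\tag{4.6}$$

*Effect of $e^{-q}$.* Up to a positive diagonal congruence, the matrix (2.3) of $\hat c$ at $\hat x$ is
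$$Q'_{ij}=\hat Q_{ij}\exp\Big(-2\sum_{v:\,i,j\in X_v}\eta_v\Big)=\hat Q_{ij}\Big(1-\sum_{v:\,i,j\in X_v}\theta_v\Big).$$
Here $\theta_v=(1-e^{-2\eta_v})\prod_te^{-2\eta_t}$, with $t$ ranging over the proper ancestors of $v$. Since $\sum_v\eta_v\le N/m^2\le1/4$, we have $\eta_v\le\theta_v\le2\eta_v$. Thus
$$Q'(a,a)=\hat Q(a,a)-\sum_v\theta_v\,\hat Q(a^v,a^v),$$
where
$$a^v=m_vz_v\chi_v+\sum_{u\in X_v\setminus\{v\}}z_u\hat b_u$$
is the restriction of $a$ to $X_v$. Let $z'$ be the part of $z$ outside $R$. By (4.5),
$$\hat Q(a^v,a^v)\ge\tfrac12m_v^2z_v^2-2Bm_v|z_v|\,\|z'\|_1-B\|z'\|_1^2\ge\tfrac14m_v^2z_v^2-5B^2N\|z'\|^2.$$
Since $m^2=81B^2N^2$, it follows that
$$\sum_v\theta_v\hat Q(a^v,a^v)\ge\Big(\frac\eta4-\frac{10B^2N^2\eta}{m^2}\Big)\|z'\|^2+\frac\eta{4m^2}\sum_{v\in R}z_v^2\ge\frac\eta{8m^2}\|z\|^2.\tag{4.7}$$

*Effect of the perturbation.* Replacing $\hat c$ by $c'$ changes each $Q'_{ij}$ by at most $B\delta^3/2$. As $\|a\|_1\le2\|z\|_1/\delta$, it changes $Q'(a,a)$ by at most $2N\delta B\|z\|^2\le\eta\|z\|^2/(16m^2)$.

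By (4.6) and (4.7), the perturbed form at $a$ is at most $Q(a^\circ,a^\circ)$. The map $a\mapsto a^\circ$ is a linear isomorphism, so the perturbed form is not positive definite on any two-dimensional subspace. □

## 5 A Capacity Scaling Algorithm

### 5.1 Algorithm Description

Assume (2.5), and let $G_0$ be the $\{0,+\infty\}$-valued indicator function of $\pi x=0$. Then $Z=\sum_xe^{-F(x)-G_0(x)}$. The factors $e^{-F}$ and $e^{-G_0}$ need not satisfy (4.2) and (4.3), so we modify both.

The following parameters are used. They and their reciprocals are all moderate.
$$T=3N+2/\varepsilon,\quad\lambda=NT/\varepsilon,\quad P=12N^5\lambda,\quad\kappa=N^3/\varepsilon,\quad\mu=4N^3P(\kappa+1),$$
$$\Lambda_0=\lceil\ln(2N^2/\varepsilon)\rceil,\quad M=3^{2\Lambda_0+3},\quad m=81NM^2,\quad s=4mN\mu/\varepsilon,$$
$$D=2N^2Ps,\quad\eta=\varepsilon/(4ND^2),\quad\delta=\eta/m^4,\quad L=2ND/\delta,\quad J=2NL+2.$$
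Note that $3^Ne^{-T/2}\le\varepsilon$ and $P\ge N^2T$.

**Relaxing the constraint.** Put $h(d)=\min_x\{F(x)+G_0(d-x)\}$, an M-convex function. For each pair $u\neq v$ define
$$w(u,v)=\sup\{t\in\mathbf Z_{\ge0}\mid h(2tr_{uv})\le T,\ h(-2tr_{uv})\le T\}.$$
This is infinite exactly when $u$ and $v$ lie in the same class. Take a maximum spanning tree of the complete graph on $U$ for the weights $w$, by the greedy rule. Choose an exchange vector $r_e$ along each tree edge $e$.

Every real $x$ with $x(U)=0$ has a unique expression $x=\sum_et_er_e$. Put
$$G(x)=\sum_e\lambda_e|t_e|,\qquad\lambda_e=\lambda/w(e)\in[0,+\infty],\qquad\nu=\prod_{e:\,0<w(e)<\infty}\coth(\lambda_e/2),$$
with $0\cdot\infty=0$. The function $G$ is even, positively homogeneous and subadditive. It is M-convex on $H$, because the $t_e$ are, up to sign, sums of $x$ over a laminar family.

**Choosing the scales.** For each pair $u\ne v$ define
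$$\omega(u,v)=\max\big\{t\in\mathbf Z_{\ge0}\ \big|\ tG(r_{uv})\le1,\ \min\{F(tr_{uv}),F(-tr_{uv})\}\le T\big\}.$$
Take a maximum spanning forest, for the weights $\omega$, of the graph on $U$ formed by the pairs with $\omega\ge s$. Root its components and use the notation of Section 4 for this forest.

For $v\in R$ put $\omega_v=s$ and $\sigma_v=1$. For $v\notin R$ put $\omega_v=\omega(v,v^*)$ and $\mu_v=\mu/\omega_v$, and let $\sigma_v$ be the largest power of two not exceeding $\varepsilon/(N\mu_v)$. Then
$$\sigma_v\ge2m\ \text{ and }\ G(r_v)\le\mu_v\quad(v\notin R),\qquad\omega_v\le s\sigma_v\quad(v\in U).\tag{5.1}$$

**The scaled problem.** Fix a finite box $\mathcal B\supseteq\operatorname{dom}F$. For a potential $p\in\mathbf R^R$ and a penalty $\Lambda\ge\Lambda_0$, write $y_R=(y_v)_{v\in R}$ and define on $H$
$$E_\Lambda(x)=\sum_{v\notin R}\mu_v|y_v(x)|+\Lambda\sum_{v\in R}|y_v(x)|,$$
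$$F_{p,\Lambda}(x)=\min_{x'\in H\cap\mathcal B}\{F(x')-\langle p,y_R(x')\rangle+E_\Lambda(x-x')\},$$
$$G_{p,\Lambda}(x)=\min_{x'\in H\cap\mathcal B}\{G(x')+\langle p,y_R(x')\rangle+E_\Lambda(x-x')\}.$$
The last two functions are finite and M-convex, and each value costs one optimization call. Their values at two points $x,x''$ differ by at most $E_\Lambda(x-x'')$. Hence
$$c_1(x)=e^{-F_{p,\Lambda}(x)},\qquad c_2(x)=e^{-G_{p,\Lambda}(-x)}$$
are positive Lorentzian functions satisfying (4.3). If $\Lambda\le\Lambda_0+1$ they also satisfy (4.2), since $E_\Lambda(r)\le2\Lambda+1$ for every exchange vector $r$.

With $\hat c_1,\hat c_2$ as in (4.1), put
$$W(p,\Lambda)=\sum_{x\in H_L}\hat c_1(x)\,\hat c_2(-x),\qquad\varphi(p)=\min_{t\ge0}\{\ln W(p,\Lambda_0+t)+Jt\},\qquad\alpha=\prod_v\alpha_v.$$

**Algorithm: capacity scaling for counting**

> **S0:** Find an optimal solution and potential, or detect infeasibility. Normalize as in (2.5).
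>
> **S1:** Compute $w$ by binary search, and construct $G$.
>
> **S2:** Compute $\omega$ by binary search, and construct the forest and the scaling factors.
>
> **S3:** Estimate $\varphi^*=\min\{\varphi(p)\mid\|p\|_\infty\le2N^2\}$ by coordinate descent, using Lemma 3.2 to estimate the values of $W$.
>
> **S4:** Output the resulting estimate of $\alpha e^{\varphi^*}/\nu$. □

### 5.2 Correctness

We first show that relaxing the constraint multiplies the partition function by nearly $\nu$. Put $Z_1=\sum_xe^{-F(x)-G(x)}$.

**Lemma 5.1.** *$Z_1=e^{O(\varepsilon)}\,\nu Z$.*

*Proof.* The tree edges of infinite weight span each class. Hence $G$ becomes $G_0$ if $\lambda_e$ is replaced by $+\infty$ on all edges with $0<w(e)<\infty$. Restore these coefficients one at a time.

Let $G'\le G_0$ be the function just before $e$ is restored, and let $Y(d)=\sum_xe^{-F(x)-G'(d-x)}$. Restoring $e$ changes the partition function from $Y(0)$ to $\sum_{t\in\mathbf Z}e^{-\lambda_e|t|}Y(tr_e)$.

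By Lemma 2.2(2), $Y(\pm w(e)r_e)\ge e^{-T}Y(0)$. Put $\beta=T/w(e)=\lambda_e\varepsilon/N$. The log-concavity in Lemma 2.3 gives
$$1-\beta|t|\le Y(tr_e)/Y(0)\le e^{\beta|t|}\qquad(t\in\mathbf Z),$$
the lower bound being trivial for $|t|>w(e)$. Under the probability distribution $e^{-\lambda_e|t|}/\coth(\lambda_e/2)$ on $\mathbf Z$,
$$\mathbb E|t|=\frac1{\sinh\lambda_e}\le\frac1{\lambda_e},\qquad\mathbb Ee^{\beta|t|}=\frac{\tanh(\lambda_e/2)}{\tanh((\lambda_e-\beta)/2)}\le\frac{\lambda_e}{\lambda_e-\beta}.$$
So this step multiplies the partition function by $\coth(\lambda_e/2)$ times a number between $1-\varepsilon/N$ and $(1-\varepsilon/N)^{-1}$. There are fewer than $N$ steps. □

To analyze the remaining modifications we use the M-convex function
$$F'(x)=\min_{t\in\mathbf Z^{U\setminus R}}\Big\{F\Big(x-\sum_{v\notin R}t_vr_v\Big)+\sum_{v\notin R}\mu_v|t_v|\Big\}.$$
It satisfies $0\le F'\le F$ and $\sum_xe^{-F'(x)}<\infty$. The next lemma says that $G$ varies slowly along every long term of the decomposition in Lemma 2.1.

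**Lemma 5.2.** *Let $\Phi$ be $F$ or $F'$. Suppose that $\Phi$ and $G$ are at most $T$ at both $x$ and $x'$. Then each term $kr$ given by Lemma 2.1 with $k\ge P$ satisfies $G(r)\le P/k$.*

*Proof.* Let $\bar h$ be a convex extension of $h$, and put $\mathcal K=\{d\in\mathbf R^U\mid\bar h(d)\le T\}$. This is a convex set containing $0$.

First, $G(d)\le T$ implies $d\in\mathcal K$ for real $d$. Write $d=d_1+d_2$, where $d_1$ collects the tree edges of finite weight. Then $2d_1$ is a convex combination of $0$ and the vectors $\pm2w(e)r_e\in\mathcal K$, since $T/\lambda\le1$. Also $2d_2\in\mathcal K$, since $\mathcal K$ contains the line $\mathbf Rr_e$ whenever $w(e)=\infty$.

Second, $\Phi(d)\le N^2T$ implies $d\in2N^2\mathcal K$. Indeed, the definition of $F'$ and (5.1) give $d=d_1+d_2$ with $h(d_1)\le F(d_1)\le N^2T$ and $G(d_2)\le N^2T$.

Each term therefore satisfies $kr=(x+kr)-x\in3N^2\mathcal K$. Its negative is the sum of $x-x'$ and the other terms, so $\pm kr\in3N^4\mathcal K$. If $r=r_{uv}$ and $k\ge P$, then
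$$w(u,v)\ge\lfloor k/(6N^4)\rfloor\ge k/(12N^4).$$
Every edge on the tree path from $u$ to $v$ has weight at least $w(u,v)$. Hence $G(r)\le N\lambda/w(u,v)\le P/k$. □

The following is the proximity statement for our algorithm.

**Lemma 5.3.** *If $F(x)+G(x)\le T$, then $|y_v(x)|\le D\sigma_v$ for all $v\in U$.*

*Proof.* Decompose $x-0$ by Lemma 2.1 with $\Phi=F$, and consider a term $kr_{ij}$. Convexity of $F$ and Lemma 5.2 give $\omega(i,j)\ge\lfloor k/P\rfloor$.

If this term contributes to $y_v(x)$, then $X_v$ separates $i$ and $j$. Either $\omega(i,j)<s$, or the forest path between $i$ and $j$ uses the edge $vv^*$. In both cases $\omega(i,j)\le\omega_v$, so $k\le2P\omega_v$. Summing over the terms and using (5.1) proves the claim. □

Replacing $F$ by $F'$ adds weight, in particular outside $\operatorname{dom}F$. We show that the added weight is small, because it lies near the ends of long lines.

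**Lemma 5.4.** *$\sum_xe^{-F'(x)-G(x)}\le Z_1/(1-16\varepsilon)$.*

*Proof.* Put $\Psi=F'+G$, and consider the probability distribution proportional to $e^{-\Psi}$. It suffices to show that $F'<F$ has probability at most $16\varepsilon$. By Lemma 2.2(1), $\Psi>T$ has probability at most $\varepsilon$.

Suppose that $\Psi(x)\le T$ and $F'(x)<F(x)$. Put
$$\Delta(i,j)=\max\{F'(x+r_{ij}),F'(x-r_{ij})\}-F'(x).$$
By (2.1), $\Delta$ satisfies the triangle inequality. Some $t_v$ is nonzero in a minimizer defining $F'(x)$, so $F'$ drops by at least $\mu_v$ in one of the directions $\pm r_v$. By convexity it rises by at least $\mu_v$ in the other. Thus $\Delta(v,v^*)\ge\mu_v$.

Choose $x'=\pm\omega_vr_v$ with $F(x')\le T$, and note that $G(x')\le1$. Decompose both $x'-x$ and $0-x$ by Lemma 2.1 with $\Phi=F'$. Then $\omega_vr_v$ is a signed sum of at most $2N^2$ terms $kr$. The terms with $k\ge\omega_v/(2N^2)$, regarded as undirected edges, connect $v$ to $v^*$. Otherwise, summing the coordinates over the component of $v$ would give $\omega_v<\omega_v$. So one of these terms, say $kr$ with $r=r_{ij}$, has $\Delta(i,j)\ge\mu_v/N$.

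Put $\ell=\lfloor\omega_v/(2N^2P)\rfloor$, which depends only on $v$. Since $\omega_v\ge s\ge\mu$, we have
$$\kappa\le\ell\le k/P,\qquad\mu_v/N\ge(\kappa+1)/\ell.$$
Lemma 5.2 gives $G(r)\le1/\ell$. Since $F'(x+kr)\le N^2T\le P$, convexity gives $F'(x+tr)\le F'(x)+t/\ell$ for $0\le t\le\ell$. The large value of $\Delta(i,j)$ must therefore come from the direction $-r$. Using convexity again, we obtain, for integers $t$,
$$\Psi(x+tr)\le\Psi(x)+2\quad(0\le t\le\ell),\qquad\Psi(x-tr)\ge\Psi(x)+t\kappa/\ell\quad(t\ge0).\tag{5.2}$$

Now fix $v$ and $r$, and take a lattice line parallel to $r$ that contains a point of $\operatorname{dom}\Psi$ satisfying (5.2). Since $\Psi\ge0$, there is a last such point $x$ in direction $r$. The points up to and including $x$ have total weight at most $(1+\ell/\kappa)e^{-\Psi(x)}$. The whole line has weight at least $\ell e^{-2}e^{-\Psi(x)}$.

Hence (5.2) has probability at most $e^2(1/\ell+1/\kappa)\le15/\kappa$. There are at most $N^3$ pairs $(v,r)$, which together contribute at most $15\varepsilon$. □

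We can now compare the scaled problem with the original one.

**Lemma 5.5.** *For all $p$ and all $\Lambda\ge\Lambda_0$, we have $\alpha W(p,\Lambda)\ge e^{-O(\varepsilon)}Z_1$. For some $p$ with $\|p\|_\infty\le2N^2$, we have $\alpha W(p,\Lambda_0)\le e^{O(\varepsilon)}Z_1$. Consequently,*
$$Z=e^{O(\varepsilon)}\,\alpha e^{\varphi^*}/\nu.$$

*Proof.* For $x\in H$ define $\hat x\in H$ by $y_v(\hat x)=\lfloor y_v(x)/\alpha_v\rfloor$. Every point of $H$ has exactly $\alpha$ preimages, and $E_\Lambda(x-S\hat x)\le\varepsilon$. Together with (4.3), this gives
$$\Big|\ln\big(\hat c_1(\hat x)\,\hat c_2(-\hat x)\big)+F_{p,\Lambda}(x)+G_{p,\Lambda}(x)+2q(\hat x)\Big|\le8\varepsilon.\tag{5.3}$$

For the lower bound, suppose that $F(x)+G(x)\le T$. Lemma 5.3 gives $|y_v(\hat x)|\le2Dm_v$. Therefore $q(\hat x)\le\varepsilon$ and $\hat x\in H_L$. Taking $x'=x$ in the definitions gives $F_{p,\Lambda}(x)+G_{p,\Lambda}(x)\le F(x)+G(x)$. By Lemma 2.2(1), these points $x$ carry at least $(1-\varepsilon)Z_1$. So (5.3) yields
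$$\alpha W(p,\Lambda)\ge e^{-10\varepsilon}(1-\varepsilon)Z_1.$$

For the upper bound, put $Y(d)=\sum_xe^{-F'(x)-G(d-x)}$. By Lemmas 2.3 and 2.2(3), Lemma 2.4 applies to $Y$. Let $p$ be the restriction to $R$ of the resulting potential.

Let $d,d'$ range over the vectors of $H$ supported on $R$. In the definitions of $F_{p,\Lambda_0}$ and $G_{p,\Lambda_0}$, separate the root coordinates of $x-x'$ from the others. Using $G(r_v)\le\mu_v$, we get
$$F_{p,\Lambda_0}(x)+\langle p,y_R(x)\rangle=\min_d\{F'(x-d)+\langle p,d\rangle+\Lambda_0\|d\|_1\},$$
$$G_{p,\Lambda_0}(x)-\langle p,y_R(x)\rangle\ge\inf_{d'}\{G(x-d')-\langle p,d'\rangle+\Lambda_0\|d'\|_1\}.$$
Exponentiate the negatives and bound each supremum by a sum. Since $2Ne^{-\Lambda_0}\le\varepsilon/N$,
$$\begin{aligned}\sum_xe^{-F_{p,\Lambda_0}(x)-G_{p,\Lambda_0}(x)}&\le\sum_{d,d'}Y(d'-d)\,e^{\langle p,d'-d\rangle-\Lambda_0(\|d\|_1+\|d'\|_1)}\\&\le Y(0)\Big(\sum_{t\in\mathbf Z}(\varepsilon/N)^{|t|}\Big)^{2N}\le e^{5\varepsilon}\,Y(0).\end{aligned}$$
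Lemma 5.4, inequality (5.3) and $q\ge0$ now give the upper bound. The last assertion follows from the definition of $\varphi^*$ and Lemma 5.1. □

### 5.3 Time Complexity

The averages defining $\hat c_1$ and $\hat c_2$ may have exponentially many terms, whereas Lemma 3.2 needs exact oracles. The perturbation allowed in Theorem 4.1 resolves this.

**Lemma 5.6.** *Given rational $p$ and $\Lambda\in[\Lambda_0,\Lambda_0+1]$, we can estimate $\ln W(p,\Lambda)$ within $O(\tau)$, with probability at least $1-2\tau$, in a number of steps polynomial in $N$, $1/\varepsilon$ and $1/\tau$.*

*Proof.* We may assume $\tau\le\delta^3/8$. Compute the rational numbers $\ln c_i(0)$, and work with $c_i/c_i(0)$ in place of $c_i$. On $H_L$ both $E_\Lambda(Sx)$ and $q(x)$ are moderate, because $\mu_v\alpha_v\le1$. So the normalized values of $\hat c_i$ have logarithms of moderate size.

Draw $k$ independent copies of $\Xi$, once and for all, and replace the expectation in (4.1) by their empirical mean. Each sampled value $c_i(Sx+\Xi)$ is within a factor $e^{3\varepsilon}$ of $c_i(Sx)$. Take
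$$k=O\big(\tau^{-2}(N\ln(2L+1)+\ln(1/\tau))\big).$$
By Hoeffding's inequality and a union bound, with probability at least $1-\tau$ the relative error is at most $\tau$ for both functions at all points of $H_L$. Evaluate the exponentials by a fixed deterministic procedure, with rational output and relative error at most $\tau$.

We now have oracles for two fixed functions on $H_L$, within relative error $3\tau\le\delta^3/2$ of $\hat c_1$ and $\hat c_2$. Extended by $\hat c_i$ outside $H_L$, they are Lorentzian by Theorem 4.1. Their restrictions to $H_L$ are then Lorentzian too, and Lemma 3.2 applies. We stop its algorithm at the stated time bound, so the bound on the number of steps also holds when the sample is bad. □

**Lemma 5.7.** *The function $\varphi$ is convex and $J$-Lipschitz for $\|\cdot\|_\infty$. It satisfies $\varphi\ge-1$ and $\varphi(0)\le J-2$. At any rational $p$ with $\varphi(p)\le J-1$, it can be estimated within $\tau$, with probability at least $1-\tau$, in a number of steps polynomial in $N$, $1/\varepsilon$ and $1/\tau$.*

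*Proof.* The function $W$ is a positive combination, with coefficients independent of $(p,\Lambda)$, of terms
$$\exp\big(-F_{p,\Lambda}(x)-G_{p,\Lambda}(x'')\big)\qquad\text{with }y_R(x)=y_R(x'').$$
Each exponent is a maximum of affine functions of $(p,\Lambda)$. Hence $\ln W$ is convex, and so is $\varphi$.

Suppose that $\Lambda'\ge\Lambda+\|p'-p\|_\infty$. By their definitions, neither $F_{p,\Lambda}(x)+\langle p,y_R(x)\rangle$ nor $G_{p,\Lambda}(x'')-\langle p,y_R(x'')\rangle$ decreases when $(p,\Lambda)$ is replaced by $(p',\Lambda')$. Thus $W(p',\Lambda')\le W(p,\Lambda)$, which implies the Lipschitz bound.

The term $x=0$ of $W$ is at least $e^{-6\varepsilon}$, so $\ln W\ge-1$. For $p=0$ every term is at most $1$, so $\varphi(0)\le N\ln(2L+1)\le J-2$.

If $\varphi(p)\le J-1$, the minimum defining $\varphi(p)$ is attained at some $t\le1$. Rounding $t$ up to a multiple of $1/k$ raises the objective by at most $J/k$. It therefore suffices to apply Lemma 5.6 at $t=0,1/k,\dots,1$, with $k=\lceil2J/\tau\rceil$ and error parameter a small constant multiple of $\tau/k$. □

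*Proof of Theorem 2.5.* Steps S0–S2 are deterministic. They take polynomial time and use $O(N^2\log(NC))$ optimization calls and evaluations. By Lemma 5.7 and Lemma A.1 of the Appendix, Step S3 estimates $\varphi^*$ within $3\varepsilon$, with probability at least $3/4$, in a moderate number of steps. Step S4 also takes a moderate number of steps.

All optimization calls have bounded domains and rational data of polynomial length, with a known common denominator. Each therefore takes polynomial time. Lemma 5.5 now proves (1), after $\varepsilon$ is divided by an absolute constant. It also proves the final assertion of the theorem.

For (2) we use the standard reduction from sampling to counting [10]. Bisect the range of one coordinate. Both halves are again of the form (2.4), because restriction to a box preserves M-convexity. An optimization call, with the box attached to the constraint $\pi x=b$, finds a feasible point in a half or shows that there is none. Estimate the partition functions of the nonempty halves, and choose one with probability proportional to its estimate.

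After $k=O(N\log C)$ bisections one feasible point remains. Make the relative error, the failure probability and the rounding error of each choice a small constant multiple of $\varepsilon/k$. The total variation error is then at most $\varepsilon$. □

## Appendix

We prove here the two statements used in choosing the potential.

*Proof of Lemma 2.4.* Normalize so that $Y(0)=1$. Let $Q$ be a nonnegative symmetric matrix with at most one positive eigenvalue. If $Q_{vv}>0$, the matrix $(Q_{iv}Q_{jv}-Q_{vv}Q_{ij})_{i,j}$ is positive semidefinite, and its diagonal entries are at most $Q_{iv}^2$. This gives the Rayleigh-type inequality
$$Q_{vv}Q_{ut}\le2Q_{uv}Q_{vt}$$
of [2], which is trivial when $Q_{vv}=0$. Applied to (2.3) at $x=-\chi_u-\chi_v$, and with $r_{uu}=0$, it reads
$$Y(r_{uv})\,Y(r_{vt})\le2Y(r_{ut}).$$
So the arc lengths $\ln(2/Y(r_{uv}))\in[-2N,+\infty]$ admit no negative cycle. Let $p(v)$ be the minimum length of a possibly empty path ending at $v$. Then $\|p\|_\infty\le2N^2$, and the Lorentzian function $Y_p(d)=Y(d)e^{\langle p,d\rangle}$ is at most $2$ on every exchange vector.

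Fix $d\ne0$, with positive and negative parts $d^+,d^-\ge0$, and put $k=\|d\|_1/2$. Restrict $Y_p$ to the box $[-d^-,d^+]$ and form its Lorentzian polynomial, which has degree $k$. Substitute $t_0$ for the variables in the support of $d^-$, and $t_1$ for those in the support of $d^+$. By [2, Theorem 2.10] the result
$$\sum_{j=0}^kn_j\,\frac{t_0^{k-j}\,t_1^j}{(k-j)!\,j!}$$
is Lorentzian. Hence $(n_j)$ is log-concave without internal zeros. Comparing coefficients gives
$$n_0=\frac{k!}{d^-!}\le N^k,\qquad n_1\le2N\sum_{u:\,d(u)<0}\frac{(k-1)!}{(d^--\chi_u)!}=2Nn_0,\qquad n_k\ge Y_p(d).$$
Therefore $Y_p(d)\le n_0(2N)^k\le(2N)^{2k}$. □

**Lemma A.1.** *Suppose that $\varphi:\mathbf R^R\to\mathbf R$ has the properties in Lemma 5.7. Then its minimum over the cube $\|p\|_\infty\le2N^2$ can be estimated within $3\varepsilon$, with probability at least $3/4$, in a moderate number of steps.*

*Proof.* Put $\rho=\varepsilon/J$, $g=\varepsilon/(4N^3)$ and $\beta=g\rho/J$. Let $\bar\varphi(p)$ be the average of $\varphi$ over $p+[-\rho,\rho]^R$. Then $|\bar\varphi-\varphi|\le\varepsilon$. The function $\bar\varphi$ is convex and differentiable, and its partial derivatives are $(J/\rho)$-Lipschitz.

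Start at $p=0$ and move on the points of $\beta\mathbf Z^R$ in the cube. At each iteration, estimate $\bar\varphi$ within $g\beta/16$ at $p$ and at its grid neighbors. Move to a neighbor whose estimate is smaller by at least $g\beta/4$. If there is none, output the estimate at $p$.

Each move lowers $\bar\varphi$ by at least $g\beta/8$, so the number of moves is moderate. Moreover $\bar\varphi(p)\le\bar\varphi(0)$ throughout. Hence $\varphi\le J-2+4\varepsilon\le J-1$ within distance $\rho+\beta$ of $p$. The required estimates can therefore be obtained by sampling a moderate number of points from a fine grid, with total failure probability at most $1/4$.

Let $p^*$ minimize $\varphi$ on the cube, and suppose that $\bar\varphi(p)>\bar\varphi(p^*)+\varepsilon$. By convexity, some coordinate $v$ satisfies
$$(p^*(v)-p(v))\,\partial_v\bar\varphi(p)<-\varepsilon/N,$$
so $|\partial_v\bar\varphi(p)|\ge g$. A grid step in the direction of $p^*(v)$ stays in the cube, since $1/\beta$ is an integer. It lowers $\bar\varphi$ by at least $g\beta-J\beta^2/(2\rho)=g\beta/2$, so the search does not stop at $p$.

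At termination, then, $\varphi(p^*)-\varepsilon\le\bar\varphi(p)\le\varphi(p^*)+2\varepsilon$. □
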